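\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{One Blocking Pair per Agent:\\ Sharp Thresholds for Almost-Stable Matchings\\ in Random Marriage Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a market with $n$ men and $n$ women in which each pair is acceptable independently with probability $d/n$ and preferences are uniformly random. Perfect matchings appear at $d\sim\ln n$, but stable matchings become perfect only at $d\sim\ln^2 n$. We show that permitting one blocking pair per agent lowers the second threshold to $(1.146\ldots)\ln n$.

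More generally, fix $k\geq1$ and let $\mu_k$ solve $\E\min\{\mathrm{Poisson}(\mu_k),k+1\}=1$. We prove that $\mu_k\ln n$ is the sharp threshold for a perfect matching with at most $k$ blocking pairs per agent. If $d\to\infty$ and $d\leq(\mu_k-\eps)\ln n$, then with high probability the largest matching with this guarantee leaves $ne^{-(1+o(1))d/\mu_k}$ men unmatched. The upper bounds are attained by a randomised polynomial-time algorithm. Consequently, for $(\mu_1+\eps)\ln n\leq d\leq(1-\eps)\ln^2n$, the {\sf NP-hard} minimax maximum-cardinality problem of Glitzner and Manlove has optimal value exactly 1, and is solved by our algorithm, with high probability.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

All stable matchings of a marriage market have the same size \cite{GS85}. A designer who wants to match more agents must therefore accept blocking pairs. Glitzner and Manlove \cite{GM26} proposed to measure this cost by the largest number of blocking pairs that contain any one agent. In the worst case the cost is high. They showed that a maximum-cardinality matching can force one agent into linearly many blocking pairs, and that it is {\sf NP-complete} to decide whether some perfect matching has at most one blocking pair per agent. On random instances, however, their experiments found small values. This led them to suggest that one blocking pair per agent is usually enough once preference lists are long enough.

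How long is long enough? In a random market with $n$ agents per side and average list length $d$, a perfect matching exists from $d\sim\ln n$ onwards \cite{ER64}, and a perfect stable matching from $d\sim\ln^2n$ onwards \cite{PS24}. It is not evident that a constant allowance should recover much of this gap. Well below $\ln^2n$, stable partners have average rank about $\sqrt d$ \cite{KMQ}. If we give a woman an unmatched man from the middle of her list, we should therefore expect her to be in order $\sqrt d$ blocking pairs. Removing them displaces further agents, who then face the same difficulty.

\subsection{Our Contributions}

We determine the trade-off between size and minimax instability in the balanced market with independent acceptable pairs and uniformly random preferences. Let $U_k$ be the least number of men left unmatched by a matching with at most $k$ blocking pairs per agent. For $k\geq1$, define $\mu_k$ by
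\begin{equation}\label{eq:mu}
\E\min\{\Po(\mu_k),\,k+1\}=1,
\end{equation}
where $\Po(\mu)$ is a Poisson variable with mean $\mu$. Then $\mu_1=1.146\ldots$ is the positive root of $e^\mu=2+\mu$, $\mu_2=1.025\ldots$, $\mu_3=1.004\ldots$, and $\mu_k$ decreases to 1. Our main result, Theorem \ref{thm:main}, states that for fixed $k\geq1$ and $\eps>0$, with high probability,
\[
U_k=\begin{cases}
n\,e^{-(1+o(1))d/\mu_k}&\text{if $d\to\infty$ and $d\leq(\mu_k-\eps)\ln n$},\\
0&\text{if $d\geq(\mu_k+\eps)\ln n$}.
\end{cases}
\]
So the first blocking pair per agent reduces the required list length by a factor of order $\ln n$, and all further ones together save less than $13\%$. The upper bounds come from a randomised polynomial-time algorithm, whose output has only $o(n)$ blocking agents with high probability. We also obtain the likely optimal value of {\sc Minimax-AlmostStable-Max-smi} for $d=c\ln n$, for every constant $c>1$ other than the thresholds $\mu_k$ (Corollary \ref{cor:opt}).

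The difference between $k=0$ and $k=1$ has the following informal explanation. Suppose that a woman can be given any man from the top fraction $\tau$ of her list. A man can then be placed within roughly his first $1/\tau$ choices. Hence about $1/\tau$ of a woman's neighbours cannot be placed with someone they prefer to her. She may ignore $k$ of them, so for small $\tau$ she can in fact be given any man from roughly the top fraction $(k+1)\tau$. For $k=0$ nothing is gained. For $k\geq1$ the fraction grows geometrically, and it approaches $1/\mu_k$ after $O(\ln d)$ steps. Most of our work goes into showing that the agents displaced by this recursion can be rematched without exceeding anyone's allowance.

The results are asymptotic. The constants in the proofs are too large to give predictions for the instance sizes tested in \cite{GM26}, where the instances are also generated slightly differently.

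\subsection{Structure of the Paper}

Section \ref{sec:background} contains definitions, related work and preliminary results. Section \ref{sec:tolerance} analyses the recursion above and proves the lower bound. Section \ref{sec:frame} describes a random instance conditional on its man-optimal stable matching. Section \ref{sec:algorithm} presents and analyses the algorithm. Section \ref{sec:thresholds} derives the thresholds, and Section \ref{sec:conclusion} lists open questions.

\section{Background}\label{sec:background}

\subsection{Formal Definitions}

An instance $I$ of {\sc Stable Marriage with Incomplete Lists} ({\sc smi}) consists of a bipartite \emph{acceptability graph} on a set $A$ of men and women, together with each agent's strict ranking of its neighbours. An edge \emph{blocks} a matching $M$ if each endpoint is unmatched or prefers the other endpoint to its partner. We write $bp_a(M)$ for the set of blocking pairs containing $a$, and $M(a)$ for the partner of $a$, with $M(a)=a$ if $a$ is unmatched. The instance obtained by deleting a set $X$ of agents is $I-X$. A \emph{ball} is the instance induced by the agents within a given distance of its centre.

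\begin{definition}[Almost-stability]
A matching $M$ is \emph{$k$-almost-stable} if $|bp_a(M)|\leq k$ for all $a\in A$. We write $U_k(I)$ for the least number of unmatched men in such a matching.
\end{definition}

The following problem was introduced in \cite{GM26}. We denote its optimal value by $\OPT(I)$.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{{\sc Minimax-AlmostStable-Max-smi}\\
\textbf{Input:} An {\sc smi} instance $I$.\\
\textbf{Output:} A maximum-cardinality matching that is $k$-almost-stable for the least possible $k$.}}

\begin{definition}[Random instance]
The instance $I(n,d)$ has $n$ men and $n$ women. Each man--woman pair is an edge independently with probability $p=d/n$. Each edge $ab$ carries two independent uniform \emph{scores} $x_{ab},x_{ba}\in(0,1)$, and $a$ prefers $b$ to $c$ if $x_{ab}<x_{ac}$.
\end{definition}

An algorithm that is given only the rankings can sample the scores itself, by drawing and sorting uniform variables for each list. Our algorithm uses randomness only for this purpose.\footnote{Scores are used only in comparisons, so their bits can be drawn as needed.} We abbreviate ``with probability tending to 1'' to w.h.p. Finally, let
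\[
g_k(y)=\E\min\{\Po(y),k+1\}=\int_0^y\Prob(\Po(z)\leq k)\,dz .
\]
This function increases strictly from 0 to $k+1$. For fixed $y>0$, it also increases strictly with $k$, with limit $y$. Thus \eqref{eq:mu} has a unique solution for each $k\geq1$, and $\mu_k$ decreases strictly to 1.

\subsection{Related Work}

Bir\'o, Manlove and Mittal \cite{BMM10} studied the worst-case complexity of minimising the total number of blocking pairs in a maximum-cardinality matching. The minimax version is due to Glitzner and Manlove \cite{GM26}. Cho et al.\ \cite{Cho24} considered a related per-student bound on justified envy in markets with distributional constraints.

For exact stability in random markets, Kanoria, Min and Qian \cite{KMQ} showed that $ne^{-(1+o(1))\sqrt d}$ men are unmatched w.h.p.\ when $d\to\infty$ and $d=o(\ln^2n)$. In their model, every man lists exactly $d$ women. Pittel \cite{Pit24} showed that the threshold for a perfect stable matching in $I(n,d)$ has order $\ln^2n$, and Potukuchi and Singh determined it sharply.

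\begin{theorem}[{\cite[Theorem 1]{PS24}}]\label{thm:PS}
Fix $\eps>0$. If $d\geq(1+\eps)\ln^2n$, then w.h.p.\ the stable matchings of $I(n,d)$ are perfect. If $d\leq(1-\eps)\ln^2n$, then w.h.p.\ they are not.
\end{theorem}

We are not aware of earlier bounds on the threshold for a fixed $k\geq1$, other than the inherited bounds $\ln n$ and $\ln^2n$.

Several ingredients of our proofs are classical. The density \eqref{eq:density} below is the integrand of Knuth's formula \cite{Knu76}, in Pittel's version for incomplete lists \cite{Pit24}. Our test for man-optimality is the absence of a rotation \cite{GI89}. Displaced agents follow rejection chains as in \cite{MW71,KMP90}, except that they may skip one offer. Recursions on a limiting Poisson tree \cite{AS04}, and search trees that are grown until they meet, are standard tools for random graphs.

\subsection{Conventions and Preliminary Results}

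Until the end of Section \ref{sec:algorithm}, we fix $k\geq1$ and $\eps\in(0,1/5)$, write $\mu=\mu_k$, and assume that $d$ is sufficiently large and that $d\leq3\ln^2n$. Asymptotic notation refers to $d\to\infty$, uniformly in $n$. We set
\[
q=e^{-d^{1/4}},\qquad\Lambda=d^{1/3},\qquad\eta=d^{-2}.
\]
The letter $B$ denotes a quantity of size $\exp(O(\ln^2d))$, which may change between occurrences. Since $n\geq e^{\sqrt{d/3}}$, we have $Bq=o(1)$, $B=n^{o(1)}$ and $qn\geq ne^{-\Lambda}\geq n^{0.9}$.

Besides Chernoff bounds, we use the following union bound. Suppose that at most $m$ trials are made, each succeeding with probability at most $\theta$ given the past. Then
\begin{equation}\label{eq:trials}
\Prob(\text{at least $j$ successes})\leq\tbinom mj\theta^j .
\end{equation}
In particular, an agent has degree above $d^2$ with probability at most $e^{-d^2}$.

The \emph{Poisson tree} is the random rooted tree in which every vertex independently has $\Po(d)$ children and every edge has two independent uniform scores.

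\begin{lemma}\label{lem:couple}
Fix a set $Z$ of at most $B$ agents, an agent $v\notin Z$, and a radius $O(\ln d)$. With probability at least $1-Be^{-d^2}$, the ball of this radius about $v$ in $I(n,d)-Z$ has at most $B$ agents. The ball can be coupled to agree with the corresponding ball of the Poisson tree, except with probability $B(1/n+e^{-d^2})$.
\end{lemma}
\begin{proof}
Run breadth-first search, and halt on meeting a degree above $d^2$. There are at most $B$ steps, so halting has probability at most $Be^{-d^2}$. Each number of new children has law $\Bin(n-j,p)$ with $j\leq B$. This is within total variation distance $np^2+jp\leq B/n$ of $\Po(d)$. An additional edge among the agents found has probability at most $B/n$.
\end{proof}

The next lemma lets us set aside any agents that we fail to match.

\begin{lemma}\label{lem:complete}
Given a $k$-almost-stable matching $M$ of $I-X$, we can compute a $k$-almost-stable matching of $I$ of size at least $|M|$ in polynomial time.
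\end{lemma}
\begin{proof}
Let $F$ be the set of pairs that block $M$ in $I-X$, and obtain $I'$ from $I$ by deleting the edges of $F$. Then $M$ is stable in $I'-X$. Adding an agent to an {\sc smi} instance never decreases the size of its stable matchings, because every matched agent on the opposite side stays matched \cite{GS85}. Hence the Gale--Shapley algorithm \cite{GS62} finds a stable matching of $I'$ of size at least $|M|$. Its blocking pairs in $I$ all lie in $F$.
\end{proof}

\section{Tolerance and the Lower Bound}\label{sec:tolerance}

\subsection{A Recursion on Trees}

Informally, an agent is tolerant if it can be matched to its parent, because all but $k$ of the children that it prefers to the parent can be given someone better.

\begin{definition}[Tolerance]
Consider a rooted tree with preferences, and let $v$ have parent $u$. No vertex is \emph{$0$-tolerant}. The vertex $v$ is \emph{$(\ell+1)$-tolerant} if at most $k$ of its children $z$ satisfy both of the following:
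\begin{itemize}
\item $v$ prefers $z$ to $u$;
\item $z$ has no $\ell$-tolerant child that $z$ prefers to $v$.
\end{itemize}
\emph{Weak $\ell$-tolerance} is defined by the same recursion, but with every vertex weakly $0$-tolerant.
\end{definition}

Both properties depend only on $x_{vu}$ and the first $2\ell$ generations below $v$. Let $\tau_\ell$ and $\bar\tau_\ell$ be the probabilities that a given child of the root of the Poisson tree is $\ell$-tolerant and weakly $\ell$-tolerant, respectively.

\begin{lemma}\label{lem:recursion}
There is an integer $L=O(\ln d)$ with $\tau_L\geq(1-\eps)/\mu$. Furthermore, for every fixed $\gamma>0$ there is a constant $\ell$ such that $\bar\tau_\ell\leq(1+\gamma)/\mu$ for all large $d$.
\end{lemma}
\begin{proof}
Suppose that the probability at level $\ell$ is $\tau$. A child $z$ of $v$ with $x_{zv}=y$ satisfies the second condition with probability $e^{-d\tau y}$. The scores $x_{vz}$ of the children satisfying this condition therefore form a Poisson process on $(0,1)$ of rate
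\[
\rho(\tau)=d\int_0^1e^{-d\tau y}\,dy\leq\min\{d,1/\tau\}.
\]
Integrating over $x_{vu}$, the probability at level $\ell+1$ is $h(\rho(\tau))$, where
\[
h(\rho)=\int_0^1\Prob(\Po(x\rho)\leq k)\,dx=g_k(\rho)/\rho .
\]
The function $h$ is decreasing. Hence $\varphi(\tau)=h(1/\tau)=\tau g_k(1/\tau)$ is increasing, and its only fixed point in $(0,1]$ is $1/\mu$.

Let $\tau^*=(1-\eps)/\mu$ and $\kappa=g_k(1/\tau^*)>1$. We have $\tau_1=h(d)\geq1/d$, and $\tau_{\ell+1}\geq\varphi(\tau_\ell)\geq\min\{\kappa\tau_\ell,\tau^*\}$ for $\ell\geq1$. So $L=1+\lceil\ln d/\ln\kappa\rceil$ is as required.

For fixed $\ell$, the value $\bar\tau_\ell$ tends to the iterate $\varphi^\ell(1)$ as $d\to\infty$. These iterates decrease to $1/\mu$, because $1/\mu<\varphi(\tau)<\tau$ for $\tau>1/\mu$.
\end{proof}

\subsection{Agents That Cannot Be Matched}

\begin{theorem}\label{thm:lower}
Suppose that $d\to\infty$ and $d\leq(\mu-\eps)\ln n$. For every fixed $\gamma>0$, w.h.p.\ $U_k(I(n,d))\geq ne^{-(1+\gamma)d/\mu}$.
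\end{theorem}
\begin{proof}
We may assume that $(1+\gamma)(\mu-\eps)<\mu$. Choose a constant $\ell$ with $\bar\tau_\ell\leq(1+\gamma/2)/\mu$. Call a man $r$ \emph{excluded} if the ball of radius $2\ell+1$ about $r$ is a tree in which, when rooted at $r$, no child of $r$ is weakly $\ell$-tolerant.

We first show that an excluded man is unmatched in every $k$-almost-stable matching $M$. We claim that, for $0\leq j\leq\ell$, a vertex $v$ at depth $2(\ell-j)+1$ that is matched to its parent is weakly $j$-tolerant. This is trivial for $j=0$. If it fails for $v$ at the least possible $j$, then $v$ prefers $k+1$ children $z$ to its partner, none of which has a weakly $(j-1)$-tolerant child that it prefers to $v$. By the minimality of $j$, none of them has a partner that it prefers to $v$. All of them block $M$ with $v$, a contradiction. The case $j=\ell$ shows that $r$ is unmatched.

Let $Y$ count the excluded men. The root of the Poisson tree is excluded with probability $\pi=e^{-d\bar\tau_\ell}$. We have $\pi\geq e^{-d}$ and $n\pi\geq n^{\Omega(1)}$, so the coupling error in Lemma \ref{lem:couple} is $o(\pi)$. Thus $\E Y=(1+o(1))n\pi$.

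To bound $\E Y^2$, consider ordered pairs $(r,r')$ of excluded men. Pairs in which more than $B$ agents lie within distance $4\ell+2$ of $r$ contribute at most $n^2Be^{-d^2}=o(n^2\pi^2)$. Among the rest, pairs whose balls intersect contribute at most $B\,\E Y=o(n^2\pi^2)$. For the remaining pairs, condition on the ball about $r$ and let $Z$ be its vertex set. This reveals nothing about $I-Z$. If $r'$ is excluded and his ball avoids $Z$, then he is excluded in $I-Z$, which has probability $(1+o(1))\pi$. Hence $\E Y^2\leq(1+o(1))(\E Y)^2$, and Chebyshev's inequality gives $Y\geq n\pi/2$ w.h.p.
\end{proof}

\subsection{Agents with Many Tolerant Neighbours}

From now on, $L$ is as in Lemma \ref{lem:recursion}. Call a neighbour $v$ of an agent $r$ \emph{hostile} to $r$ if the ball of radius $4L$ about $v$ in $I-r$ is a tree, this ball contains no other neighbour of $r$, and $v$ is not $L$-tolerant when $r$ is taken as its parent.

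\begin{lemma}\label{lem:hostile}
There is a constant $\delta>0$ such that a given agent $r$ of $I(n,d)$ has fewer than $\delta d$ non-hostile neighbours with probability at most $e^{-(1-3\eps)d/\mu}$.
\end{lemma}
\begin{proof}
Reveal the neighbours $v_1,v_2,\dots$ of $r$, but not their scores. For each $i$ in turn, delete $r$, the other neighbours of $r$, and $T_1,\dots,T_{i-1}$, and reveal the ball $T_i$ of radius $2L$ about $v_i$ in what remains. Call $i$ a success if $T_i$ is a tree in which $v_i$, with parent $r$, is $L$-tolerant. If $v_i$ is hostile, then its ball of radius $2L$ in $I-r$ avoids all deleted agents, so $i$ is not a success.

Except with probability $Be^{-d^2}$, at most $B$ agents are ever deleted. While this holds, Lemma \ref{lem:couple} shows that each $i$ is a success with conditional probability at least $\tau_L-o(1)\geq(1-2\eps)/\mu$. We may therefore compare the number of successes with a binomial variable of mean $\theta=(1-2\eps)d/\mu\leq d$. For small $\delta$, the probability in question is at most
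\[
e^{-\theta}\big(e\theta/(\delta d)\big)^{\delta d}+Be^{-d^2}\leq e^{-\theta}(e/\delta)^{\delta d}+Be^{-d^2}\leq e^{-(1-3\eps)d/\mu}.\qedhere
\]
\end{proof}

\section{Conditioning on the Stable Matching}\label{sec:frame}

Our algorithm modifies the man-optimal stable matching, which depends on the entire instance. In this section we show that, at a tolerable cost, the pairs outside this matching can still be treated as independent.

A \emph{frame} is a pair $(M_0,t)$, where $M_0$ is a set of disjoint man--woman pairs and $t$ gives each agent a \emph{cutoff}. We require $t_a\in(0,1)$ if $a$ is matched in $M_0$, and $t_a=1$ otherwise. The frame \emph{of an instance} consists of its man-optimal stable matching $M_0$ and the cutoffs $t_a=x_{aM_0(a)}$ of the matched agents.

We say that $a$ \emph{wants} a neighbour $b$, or is a \emph{suitor} of $b$, if $x_{ab}<t_a$. Stability means that no two agents want each other. We write $\sigma_1(b)$ and $\sigma_2(b)$ for the best and second-best suitors of $b$ according to $b$, when they exist.

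\begin{definition}[Planted law]
Under $\Prob_{M_0,t}$, the pairs of $M_0$ are edges with the scores given by $t$. All other pairs $ab$ are independent. Each has its law in $I(n,d)$, conditioned on not being an edge with $x_{ab}<t_a$ and $x_{ba}<t_b$.
\end{definition}

Under the planted law, a pair outside $M_0$ is an edge with probability at most $p$. The density of its being an edge with given permitted scores lies between $p$ and $2p$. The planted law is the law of $I(n,d)$ given that $M_0$ is stable with cutoffs $t$. As a function of $t$, this event has density
\begin{equation}\label{eq:density}
w(M_0,t)=p^{|M_0|}\prod_{ab\notin M_0}(1-pt_at_b),
\end{equation}
where the product is over man--woman pairs.

Call $a$ \emph{poor} if $t_a>1/2$. In particular, unmatched agents are poor. Let $S_1$ and $S_2$ be the sums of the cutoffs of the men and of the women. A frame is \emph{regular} if at most $qn$ agents are poor and $pS_1,pS_2\geq\Lambda/4$.

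\begin{lemma}\label{lem:regular}
The frame of $I(n,d)$ is regular with probability at least $1-e^{-\sqrt n}$.
\end{lemma}
\begin{proof}
Let $j=|M_0|$. No two unmatched agents are adjacent, so $j<n/2$ has probability at most $4^ne^{-dn/4}\leq e^{-n}$. For the other irregular frames we bound the total mass of \eqref{eq:density}. Put
\[
z_i=\lceil S_i\rceil,\qquad\lambda_1=\sqrt{pjz_2/z_1},\qquad\lambda_2=\sqrt{pjz_1/z_2}.
\]
Then $\lambda_1\lambda_2=pj\in[d/2,d]$, and
\[
\lambda_1S_1+\lambda_2S_2\leq2\sqrt{pjz_1z_2}\leq j+pz_1z_2\leq j+pS_1S_2+2d .
\]
Also $w(M_0,t)\leq p^je^{d-pS_1S_2}$. A given $t$ belongs to $j!\leq3\sqrt n\,(j/e)^j$ frames, so
\[
\sum_{M_0}w(M_0,t)\leq3\sqrt n\,e^{3d}\cdot\lambda_1^j\lambda_2^je^{-\lambda_1S_1-\lambda_2S_2}.
\]
The expression after the dot is the density of $t$ when all cutoffs are independent, and those on side $i$ are distributed as the minimum of 1 and an exponential variable of rate $\lambda_i$. There are at most $n^3$ triples $(j,z_1,z_2)$. It thus suffices to show that, under each of these product laws, the following event has probability at most $e^{-n^{0.8}}$: the vector $t$ is irregular and both sides have equally many cutoffs equal to 1.

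Suppose first that one rate, say $\lambda_2$, is below $\Lambda$. Then $\lambda_1\geq2\Lambda$. The expected number of cutoffs equal to 1 is at least $ne^{-\Lambda}$ for the women and at most $ne^{-2\Lambda}$ for the men. The two numbers agree with probability $\exp(-\Omega(ne^{-\Lambda}))$.

Otherwise both rates lie in $[\Lambda,d/\Lambda]$. The expected number of poor agents is then at most $2ne^{-\Lambda/2}\leq qn/2$, and $\E S_i=n(1-e^{-\lambda_i})/\lambda_i\geq\Lambda/(2p)$. By Chernoff bounds, $t$ is irregular with probability $\exp(-\Omega(qn))$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $(M_0,t)$ be a frame with $\nu\geq1$ unmatched men. For every non-negative function $f$ of the instance,
\[
\E\big[f\mid\text{the frame of $I(n,d)$ is $(M_0,t)$}\big]\leq(n/\nu)^2\,\E_{M_0,t}[f].
\]
\end{lemma}
\begin{proof}
The law on the left is $\Prob_{M_0,t}$ conditioned on $M_0$ being man-optimal. We show that this event has planted probability at least $(\nu/n)^2$.

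Consider the partial map $\psi(m)=\sigma_1(M_0(m))$ on matched men. If $\psi$ has no cycle, then $M_0$ is man-optimal. Indeed, suppose that the man-optimal matching $M^*$ differs from $M_0$, and let $Y$ be the set of men whose partners differ. These men are matched in both matchings \cite{GS85} and prefer $M^*$. For $m\in Y$ and $b=M_0(m)$, the man $M^*(b)\in Y$ is a suitor of $b$. Thus $\psi(m)$ exists. It lies in $Y$, as otherwise it would block $M^*$ with $b$. So $\psi$ maps $Y$ into itself and has a cycle.

Under the planted law, the values $\psi(m)$ are independent. For a matched woman $b$ and a man $m'\neq M_0(b)$,
\[
\Prob_{M_0,t}(\sigma_1(b)=m')=\int_{t_b}^1\Prob_{M_0,t}(\text{$b$ has no suitor $a$ with $x_{ba}<y$})\,\frac{pt_{m'}}{1-pt_{m'}y}\,dy .
\]
This lies between $c_bt_{m'}$ and $2c_bt_{m'}$, for some $c_b>0$ that does not depend on $m'$.

Declare the unmatched men visited. Repeatedly start at an unvisited man and follow $\psi$, marking men as visited, for as long as it leads to unvisited men. At the last man of each path, reveal only that $\psi$ does not lead to an unvisited man. Let $\alpha$ be the sum of the cutoffs on a path, and let $\beta$ be the sum over the men visited before it. Given everything revealed, the paths close on themselves independently, and this path avoids doing so with probability at least
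\[
\frac{\beta}{\beta+2\alpha}\geq\Big(\frac{\beta}{\beta+\alpha}\Big)^2 .
\]
The product of these bounds telescopes to $(\nu/S_1)^2\geq(\nu/n)^2$. If no path closes on itself, then $\psi$ has no cycle.
\end{proof}

\section{Constructing a Large Almost-Stable Matching}\label{sec:algorithm}

Algorithm \ref{alg:main} has three stages. Stage 1 matches the unmatched agents of $M_0$ to tolerant neighbours. This displaces other agents, whom we call tokens. A token can take one of its suitors, which displaces that suitor's partner, and so on. Taking the second-best suitor in place of the best costs one blocking pair, so the possible chains form a binary tree. Stage 2 grows these trees until those of male and female tokens meet. Stage 3 rematches along one chain for each token that has met another.

\begin{algorithm}[htb]
\caption{A large $k$-almost-stable matching in $I(n,d)$}\label{alg:main}
\begin{algorithmic}[1]
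\State Sample the scores and compute the frame $(M_0,t)$
\If{$d>3\ln^2n$, or $M_0$ leaves at most $ne^{-d}$ men unmatched}
\State\Return $M_0$
\EndIf
\State Select branches, and compute the pairs $N$ and the tokens' frontiers \Comment{Stage 1}
\While{some token is active}
\State Choose links and grow the remaining frontiers \Comment{Stage 2}
\EndWhile
\State Rematch along $N$ and the routes to obtain a matching $M$ of $I-X$ \Comment{Stage 3}
\State\Return the matching obtained from $M$ by Lemma \ref{lem:complete}
\end{algorithmic}
\end{algorithm}

\subsection{The Three Stages}

Set $R=2L+2\lceil12\log_2d\rceil$, $s_0=\lceil d^{12}\rceil$ and $s_{i+1}=\lceil3s_i/2\rceil$. The first and second \emph{successors} of an agent $a$ are $M_0(\sigma_1(a))$ and $M_0(\sigma_2(a))$. The \emph{closure} of a set of agents is obtained by adding their $M_0$-partners.

\paragraph{Stage 1.}
Call the unmatched agents of $M_0$ \emph{roots}. Let $Q_0$ be the set of agents within distance $R$ of a root, and let the graph $H$ consist of $M_0$ and all edges that meet $Q_0$. For a root $r$ and a neighbour $v$, the \emph{branch} at $v$ is the component of $H-r$ that contains $v$. The branch is \emph{clean} if
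\begin{itemize}
\item it is a tree, and $v$ is the only neighbour of $r$ in it;
\item it contains no poor agent;
\item each of its agents in $Q_0$ has at least two suitors.
\end{itemize}
We hang a clean branch from $r$, with $v$ at depth 1. As it contains no root, clean branches of different roots are disjoint. A path of length at most $R$ from any root into the branch lies in $H$ and must use the edge $rv$. Hence the agents of the branch that lie in $Q_0$ are exactly those of depth at most $R$. Every edge of $I$ at such an agent is a tree edge.

A root is \emph{served} if it has an $L$-tolerant neighbour whose branch is clean. Select equally many served men and served women, as many as possible, and one such branch for each. Let $\mathcal T$ be the forest formed by these roots and branches.

For each selected root $r$, with its branch at $v$, call $\textsc{Assign}(r,v,L)$. The procedure $\textsc{Assign}(u,v,\ell)$ takes an $\ell$-tolerant child $v$ of $u$, so $\ell\geq1$, and works as follows.
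\begin{quote}
Add $uv$ to a set $N$. Call $u$ a \emph{guest} and $v$ its \emph{host}. Call a child $z$ of $v$ a \emph{rival} at $v$ if $v$ prefers $z$ to $u$ and $x_{zv}\leq t_z$. For each rival $z$ that has an $(\ell-1)$-tolerant child that it prefers to $v$, choose one such child $y$ and call $\textsc{Assign}(z,y,\ell-1)$.
\end{quote}
The set $N$ is a matching. By the definition of tolerance,
\begin{equation}\label{eq:rivals}
\text{at most $k$ rivals at any host are not guests.}
\end{equation}
Every guest wants its host. For a root this is trivial, and otherwise $x_{zy}<x_{zv}\leq t_z$.

A \emph{token} is an agent that is not covered by $N$ but whose $M_0$-partner is. The parent of an agent covered by $N$ is also covered by $N$. So every token is a child of its $M_0$-partner and has depth at most $2L$. Moreover, the subtrees of the tokens are disjoint from each other and from $N$. The pairs of $N$ and the pairs of $M_0$ disjoint from them cover all agents except the tokens and the unselected roots. Hence there are equally many male and female tokens.

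From each token, move to its first successor. From each further agent reached at depth at most $R$, move to both successors. The agents reached, including the token, are its \emph{positions}. Every position is a child of its $M_0$-partner. Hence, whenever we move on from a position, its suitors are its children and its successors are its grandchildren. By the choice of $R$, each token has at least $s_0$ positions of depth greater than $R$. We keep $s_0$ of them as its \emph{frontier}. All tokens are initially \emph{active}.

\paragraph{Stage 2.}
This stage proceeds in rounds $i=0,1,\dots$ until no token is active. In round $i$, each active token has a frontier of size $s_i$. Let $W_i$ be the union of these frontiers, and put $Q_{i+1}=Q_i\cup W_i$. Let $D_i$ be the closure of the set formed by the poor agents, the agents of $Q_i$, and the neighbours of $Q_i$. The following invariant holds at the start of round $i$, and we have just seen that it holds for $i=0$.
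\begin{quote}
$(\ast)$ The forest $\mathcal T$ lies in $D_i$. Each $a\in W_i$ is a leaf of $\mathcal T$ with parent $M_0(a)$. It is not poor, is not in $Q_i$, and has no neighbour in $Q_i\setminus\{M_0(a)\}$.
\end{quote}
A \emph{link} of round $i$ is an edge $ab$ with $a,b\in W_i$ such that
\[
t_a<x_{ab}<t_a+\eta\qquad\text{and}\qquad t_b<x_{ba}<t_b+\eta .
\]
For $a\in W_i$, let $\Gamma(a)$ be the closure of the set of agents $b\neq M_0(a)$ that are joined to $a$ by an edge other than a link. Call $a$ \emph{sound} if
\begin{itemize}
\item $\Gamma(a)$ is disjoint from $D_i$ and from $\Gamma(a')$ for all $a'\in W_i\setminus\{a\}$;
\item $a$ has at least two suitors, and $x_{a\sigma_1(a)}\geq t_a+\eta$.
\end{itemize}
Call $a$ \emph{good} if it is sound and lies in no link. The round consists of three steps.
\begin{enumerate}
\item For every sound $a$, add $\Gamma(a)$ to $\mathcal T$. Each neighbour $b\in\Gamma(a)$ of $a$ becomes a child of $a$, and $M_0(b)$ becomes a child of $b$.
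\item Greedily choose a maximal set of links between sound agents, subject to two conditions: each frontier contains at most one chosen endpoint, and no unchosen link joins two chosen endpoints. A token whose frontier contains a chosen endpoint is \emph{finished}.
\item An unfinished active token \emph{fails} if its frontier has fewer than $3s_i/4$ good agents. \emph{Discard} the failed tokens, and as few other unfinished tokens as are needed to leave equally many on both sides. The remaining unfinished tokens stay active. Each takes $s_{i+1}$ successors of the good agents in its frontier as new positions, and these form its next frontier.
\end{enumerate}
By soundness, $\mathcal T$ remains a forest, and it lies in $D_{i+1}$. A new position $c\in\Gamma(a)$ lies outside $D_i$. So it is not poor, is not in $Q_{i+1}$, and has no neighbour in $Q_i$. It is on the same side as $a$ and lies in no other $\Gamma(a')$, so it has no neighbour in $W_i$ either. Thus $(\ast)$ is maintained. Since $s_i\leq n$ while a token is active, there are $O(\ln n)$ rounds.

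\paragraph{Stage 3.}
The \emph{route} of a finished token is the path in $\mathcal T$ from the token to its chosen endpoint. It alternates between positions and their suitors. Match each position on the route, other than the last, to the suitor that follows it. Match the last position along its chosen link. Let $M$ consist of these pairs, the pairs of $N$, and the pairs of $M_0$ that are disjoint from all of them. Let $X$ consist of the unselected roots and the discarded tokens. The routes are disjoint from each other and from $N$, and $M$ is a perfect matching of $I-X$.

\subsection{Counting Blocking Pairs}

\begin{lemma}\label{lem:correct}
The matching $M$ is $k$-almost-stable in $I-X$, and its blocking pairs there are edges of $\mathcal T$.
\end{lemma}
\begin{proof}
Call the hosts and the positions on routes \emph{demoted}. Every other agent $a$ of $I-X$ is a guest, is a suitor on a route, or keeps its partner. In each case $x_{aM(a)}\leq t_a$, so $a$ can block only with an agent that it wants. No two agents want each other, so every blocking pair contains a demoted agent.

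A demoted agent either has depth at most $R$ in a selected branch or was sound in some round. Every edge at it is therefore an edge of $\mathcal T$ or a link. Suppose that a link blocks $M$. Neither endpoint wants the other, so both are demoted. Neither is good, so their routes end there, and both are chosen endpoints of that round. By step 2 the link was chosen and belongs to $M$, a contradiction.

So a blocking pair consists of a parent $b$ and a child $c$ in $\mathcal T$. There are two cases.

\emph{Case 1: $c$ is demoted.} A host is matched to its parent, so $c$ is a position and $b=M_0(c)$. Then $b$ does not want $c$, so $b$ is demoted too. If $c$ were not a token, $b$ would be the preceding suitor on the route, which is not demoted. Hence $c$ is a token and $b$ is a host. As $x_{cb}=t_c$, the agent $c$ is a rival at $b$, and it is not a guest.

\emph{Case 2: $c$ is not demoted.} Then $c$ wants $b$, and $b$ is demoted. If $b$ is a host, then $c$ is a rival at $b$. It is not a guest, since it would then prefer its own host to $b$. If $b$ is a position, then $b$ prefers the suitor $c$ to $M(b)$. By soundness, $b$ is not last on its route. Hence $M(b)=\sigma_2(b)$ and $c=\sigma_1(b)$. In particular $b$ is not a token, as tokens take their best suitor.

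Thus a host blocks only as a parent, and does so at most $k$ times by \eqref{eq:rivals}. A demoted position other than a token blocks only as a parent, and at most once. All other agents block only as children, and hence at most once.
\end{proof}

\subsection{Probabilistic Analysis}

In Lemmas \ref{lem:spotless} and \ref{lem:tokens}, we fix a regular frame $(M_0,t)$, draw the instance from $\Prob_{M_0,t}$, and run the three stages with this frame. To \emph{query} an agent is to reveal all pairs that contain it, with their scores.

We use the following estimate twice. Let $a$ be an agent that is not poor, and let $Z\ni M_0(a)$ be a set with $p|Z|\leq1$. Suppose that the pairs between $a$ and the agents outside $Z$ are unrevealed. Each $b\notin Z$ on the opposite side is a suitor of $a$ independently, with probability at least $pt_b(1-t_a)\geq pt_b/2$. These probabilities sum to at least $(\Lambda/4-1)/2\geq\Lambda/10$, so
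\begin{equation}\label{eq:suitors}
\Prob(\text{$a$ has fewer than two suitors outside $Z$})\leq e^{-\Lambda/80}\leq q .
\end{equation}

Call a neighbour $v$ of a root $r$ \emph{spotless} if the ball of radius $3R$ about $v$ in $I-r$ is a tree that contains no poor agent, no other neighbour of $r$, and no agent with fewer than two suitors. All other roots lie outside this ball, so an agent of the ball at depth at most $R+3$ lies in $Q_0$ only if its depth is at most $R$. The branch at $v$ therefore consists of the agents of depth at most $R+1$ and their partners, and it is clean. Since $3R\geq4L$,
\begin{equation}\label{eq:served}
\text{a root with a spotless, non-hostile neighbour is served.}
\end{equation}

\begin{lemma}\label{lem:spotless}
Let $\delta$ be as in Lemma \ref{lem:hostile}. A given root $r$ has at least $\delta d$ non-spotless neighbours with probability at most $e^{-4d}$.
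\end{lemma}
\begin{proof}
We build a search tree from $r$. Initially, the closure of the set of poor agents is \emph{seen}. Starting with $r$, query the agents of the tree up to depth $3R+1$. When a query of $a$ reveals an edge to an unseen agent $b$, make $b$ a child of $a$ and $M_0(b)$ a child of $b$, and mark both as seen. Record a \emph{defect} for each newly revealed edge to an agent that was already seen. Also record a defect for each queried $a\neq r$ that has fewer than two suitors among its new children.

If the subtree of a child $v$ of $r$ meets no defect, then $v$ is spotless. A neighbour of $r$ that is not a child of $r$ gives a defect itself. Each defect therefore accounts for at most two non-spotless neighbours.

Halt the search on meeting a degree above $d^2$, which has probability at most $Be^{-d^2}$. Until then there are at most $B$ queries, and at most $2qn+B\leq3qn$ agents are seen. Defects of the first kind arise from at most $3Bqn$ trials, each of probability at most $p$. By \eqref{eq:suitors}, those of the second kind arise from at most $B$ trials, each of probability at most $q$. In both cases the product of the two quantities is $o(1)$. By \eqref{eq:trials}, the probability of at least $\delta d/4$ defects of either kind is $o(1)^{\delta d/4}$. The sum of these error probabilities is below $e^{-4d}$ for large $d$.
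\end{proof}

\begin{lemma}\label{lem:tokens}
The expected number of failed tokens is at most $ne^{-4d}$. With probability at least $1-2e^{-n^{1/4}}$, the final forest $\mathcal T$ has at most $\Delta=nd^{-3/2}$ agents.
\end{lemma}
\begin{proof}
Everything done before round $i$ is determined by querying the agents of $Q_i$. Conditional on this history, the pairs that avoid $Q_i$ are independent and have their planted laws. Both claims below are conditional on the history, and we write $s=s_i$.

\begin{claim}\label{claim:grow}
For a given active token, the probability that it fails in round $i$ and $|D_{i+1}|\leq\Delta$ is at most $2e^{-s}$.
\end{claim}
\begin{proof}[Proof of Claim \ref{claim:grow}]
\renewcommand{\qedsymbol}{$\blacksquare$}
Let $W$ be the token's frontier. All its agents are on one side. First reveal the pairs that meet $W_i$ but avoid $W$. Then query the agents of $W$ in a fixed order. Just before querying $a$, let $Z$ be the closure of the set formed by $D_i$ and the endpoints of the edges revealed so far in this round. Note that $Z\subseteq D_{i+1}$. Mark $a$ if $|Z|\leq\Delta$ and one of the following holds:
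\begin{itemize}
\item $a$ has a neighbour in $Z\setminus\{M_0(a)\}$;
\item $a$ has fewer than two suitors;
\item $a$ has a suitor $b$ with $x_{ab}<t_a+\eta$.
\end{itemize}
Apart from its pair in $M_0$, the only revealed pairs at $a$ are those with $Q_i$, and by $(\ast)$ they are not edges. Every suitor $b$ has $x_{ab}\geq t_a$. Using \eqref{eq:suitors}, $a$ is therefore marked with conditional probability at most $p\Delta+q+2d\eta=o(1)$. By \eqref{eq:trials}, at least $s/8$ agents are marked with probability at most $2^so(1)^{s/8}\leq e^{-s}$. The same bound holds for the reverse order.

Suppose that $|D_{i+1}|\leq\Delta$ and that $a$ is unmarked in both orders. For each $a'\in W_i\setminus\{a\}$, one of the two sets $Z$ used for $a$ contains $\Gamma(a')$. Both sets contain $D_i\supseteq W_i$ and are closed under $M_0$. Hence $a$ is good, and the claim follows.
\end{proof}

\begin{claim}\label{claim:link}
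With probability at least $1-\exp(-ns^{-11/12}/2)$, we have $|W_{i+1}|\leq5ns^{-1/3}$.
\end{claim}
\begin{proof}[Proof of Claim \ref{claim:link}]
\renewcommand{\qedsymbol}{$\blacksquare$}
Reveal all edges that meet $W_i$ and are not links. This determines the sound agents. Two sound agents on opposite sides are not $M_0$-partners, by $(\ast)$, and are not joined by a revealed edge, since $W_i\subseteq D_i$. Such pairs are therefore links independently, each with conditional probability at least $p\eta^2$.

Put $m=ns^{-1/3}$. Fix a set $C$ that contains at most one agent of each frontier, and reveal the links at $C$. Let $V_C$ be the set of sound agents that have no link to $C$ and lie in frontiers disjoint from $C$. If $V_C$ has at least $m$ agents on each side, then it spans no link with probability at most
\[
\exp(-p\eta^2m^2)=\exp(-nd^{-3}s^{-2/3})\leq\exp(-ns^{-11/12}),
\]
because $s\geq d^{12}$. There are at most $(s+1)^{2n/s}\leq\exp(ns^{-11/12}/2)$ sets $C$. So, with the stated probability, every $V_C$ that spans no link has fewer than $m$ agents on some side.

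Now let $C$ be the set of chosen endpoints. By maximality, $V_C$ spans no link. It contains at least $3s/4$ good agents for every token that stays active. Hence fewer than $4m/(3s)$ tokens stay active on one side, and equally many on the other. This gives $|W_{i+1}|\leq8ms_{i+1}/(3s)\leq5m$.
\end{proof}

Next we bound neighbourhoods. Write $Y^+$ for a set $Y$ together with its neighbours. For $y\geq qn$, there are at most $(2e/q)^y$ sets of size $y$. Each meets more than $d^2y/4$ edges outside $M_0$ with probability at most $e^{-d^2y/4}$, by comparison with $\Bin(yn,p)$. Take a union bound, and enlarge smaller sets to size $\lceil qn\rceil$. With probability at least $1-e^{-\sqrt n}$, we obtain
\begin{equation}\label{eq:nbhd}
|Y^+|\leq d^2\max\{|Y|,qn\}\qquad\text{for all }Y\subseteq A.
\end{equation}

If the bound of Claim \ref{claim:link} holds in round $i$ and some token stays active, then $s_{i+1}\leq5ns_i^{-1/3}$, so $s_{i+1}=O(n^{3/4})$. Also $s_0\leq n^{3/4}$. Thus $s_i=O(n^{3/4})$ up to and including the first round in which that bound is violated. The probability that it is ever violated is therefore at most $O(\ln n)\exp(-\Omega(n^{5/16}))\leq e^{-n^{1/4}}$.

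Suppose that it is never violated and that \eqref{eq:nbhd} holds. There are at most $qn$ roots, so repeated use of \eqref{eq:nbhd} gives $|Q_0\cup W_0|\leq|D_0|\leq Bqn$. Hence, for all $i$,
\[
|Q_i|\leq Bqn+5n\sum_{j\geq0}s_j^{-1/3}=O(nd^{-4}),\qquad\text{and so}\qquad|D_i|=O(nd^{-2})\leq\Delta .
\]
This proves the bound on $\mathcal T$. By Claim \ref{claim:grow}, the expected number of failed tokens is at most $4ne^{-n^{1/4}}+4n\sum_ie^{-s_i}\leq ne^{-4d}$.
\end{proof}

We now return to the law of $I(n,d)$.

\begin{theorem}\label{thm:upper}
For fixed $k\geq1$ and $\eps\in(0,1/5)$, there is a constant $d_0$ such that the following holds whenever $d_0\leq d\leq3\ln^2n$. Algorithm \ref{alg:main} runs in polynomial time and returns a $k$-almost-stable matching of $I(n,d)$. The expected number of unmatched men is at most $ne^{-(1-4\eps)d/\mu_k}$. Furthermore, w.h.p.\ at most $nd^{-3/2}$ agents are in blocking pairs.
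\end{theorem}
\begin{proof}
Tolerance is computed by dynamic programming on the branches, and all other steps plainly take polynomial time. The output is $k$-almost-stable by Lemmas \ref{lem:correct} and \ref{lem:complete}.

Frames with at most $ne^{-d}$ unmatched men contribute at most $ne^{-d}$ to the expectation. Irregular frames contribute at most $ne^{-\sqrt n}$, by Lemma \ref{lem:regular}. For every other frame, the output leaves no more men unmatched than there are men in $X$. This is at most the number of unserved roots plus the number of failed tokens. By \eqref{eq:served}, it is thus at most $K_1+K_2+K_3$, where
\begin{itemize}
\item $K_1$ counts the agents with fewer than $\delta d$ non-hostile neighbours;
\item $K_2$ counts the roots with at least $\delta d$ non-spotless neighbours;
\item $K_3$ counts the failed tokens.
\end{itemize}
The variable $K_1$ does not refer to the frame, and Lemma \ref{lem:hostile} bounds its expectation directly. For $K_2$ and $K_3$, we combine Lemmas \ref{lem:spotless} and \ref{lem:tokens} with Lemma \ref{lem:transfer}, which costs a factor of at most $e^{2d}$. The total is at most
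\[
ne^{-d}+ne^{-\sqrt n}+2ne^{-(1-3\eps)d/\mu}+e^{2d}\cdot3ne^{-4d}\leq ne^{-(1-4\eps)d/\mu}.
\]
Finally, all blocking pairs of the output are edges of $\mathcal T$. By the same transfer, this forest has more than $nd^{-3/2}$ agents with probability at most $e^{-\sqrt n}+2e^{2d-n^{1/4}}$.
\end{proof}

\section{The Sharp Thresholds}\label{sec:thresholds}

We now drop the restriction $d\leq3\ln^2n$ and combine the two bounds.

\begin{theorem}\label{thm:main}
Fix $k\geq1$ and $\eps,\gamma>0$. Let $n\to\infty$, let $d=d(n)\leq n$, and let $I=I(n,d)$.
\begin{enumerate}
\item[(i)] If $d\to\infty$ and $d\leq(\mu_k-\eps)\ln n$, then w.h.p.
\[
ne^{-(1+\gamma)d/\mu_k}\leq U_k(I)\leq ne^{-(1-\gamma)d/\mu_k}.
\]
In particular, w.h.p.\ no perfect matching is $k$-almost-stable.
\item[(ii)] If $d\geq(\mu_k+\eps)\ln n$, then w.h.p.\ $I$ has a perfect $k$-almost-stable matching.
\end{enumerate}
A randomised polynomial-time algorithm w.h.p.\ finds a $k$-almost-stable matching that meets the upper bound in (i), or is perfect in (ii), and has $o(n)$ blocking agents.
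\end{theorem}
\begin{proof}
The lower bound in (i) is Theorem \ref{thm:lower}. Apply Theorem \ref{thm:upper} with a sufficiently small $\eps'$ in place of $\eps$. If $4\eps'<\gamma$, Markov's inequality gives the upper bound in (i). If $(1-4\eps')(\mu_k+\eps)>\mu_k$ and $(\mu_k+\eps)\ln n\leq d\leq3\ln^2n$, then the expected number of unmatched men tends to 0, which gives (ii). For $d>3\ln^2n$, the algorithm returns a stable matching, which is perfect w.h.p.\ by Theorem \ref{thm:PS}.
\end{proof}

The same thresholds govern {\sc Minimax-AlmostStable-Max-smi}, even where no perfect matching exists.

\begin{corollary}\label{cor:opt}
Fix $k\geq1$ and $\eps>0$, and let $I=I(n,d)$ with $d\to\infty$. Then w.h.p.\ $\OPT(I)>k$ if $d\leq(\mu_k-\eps)\ln n$, and $\OPT(I)\leq k$ if $d\geq(\mu_k+\eps)\ln n$. Moreover, w.h.p.
\[
\OPT(I)=\begin{cases}
k&\text{if $k\geq2$ and }(\mu_k+\eps)\ln n\leq d\leq(\mu_{k-1}-\eps)\ln n,\\
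1&\text{if }(\mu_1+\eps)\ln n\leq d\leq(1-\eps)\ln^2n.
\end{cases}
\]
In both of these ranges, Algorithm \ref{alg:main} with suitable parameters returns an optimal solution w.h.p.
\end{corollary}
\begin{proof}
Suppose that $d\leq(\mu_k-\eps)\ln n$. Apply Theorem \ref{thm:lower} to $k$ and Theorem \ref{thm:upper} to $k+1$, with small error parameters. Since $\mu_{k+1}<\mu_k$, w.h.p.\ $U_{k+1}(I)<U_k(I)$. So no $k$-almost-stable matching has maximum cardinality. The remaining statements follow from this, Theorem \ref{thm:main}(ii) and Theorem \ref{thm:PS}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every fixed number $k\geq1$ of blocking pairs per agent, we determined the list length at which a balanced, uniformly random marriage market can be matched perfectly. We also found the exponential rate at which the number of unmatched agents falls as the lists grow. Table \ref{table:results} compares these results with the two previously known extremes. In this model, almost all of the loss in size caused by stability is removed by the first blocking pair that each agent is allowed.

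\begin{table}[htb]
\centering
\caption{Size versus minimax instability in $I(n,d)$. The third column assumes that $d\to\infty$ and that $d$ is below the threshold by a constant factor. The entry marked $^*$ is for $d=o(\ln^2n)$ and men's lists of length exactly $d$.}\label{table:results}
\medskip\small
\begin{tabular}{llll}
\toprule
Blocking pairs per agent&Perfect matching threshold&Unmatched men&Source\\
\midrule
$0$&$\ln^2n$&$ne^{-(1+o(1))\sqrt d}$ $^*$&\cite{PS24,KMQ}\\
at most $1$&$(1.146\ldots)\ln n$&$ne^{-(0.872\ldots+o(1))d}$&Theorem \ref{thm:main}\\
at most $2$&$(1.025\ldots)\ln n$&$ne^{-(0.975\ldots+o(1))d}$&Theorem \ref{thm:main}\\
at most $k$ (fixed)&$\mu_k\ln n$&$ne^{-(1+o(1))d/\mu_k}$&Theorem \ref{thm:main}\\
unrestricted&$\ln n$&&\cite{ER64}\\
\bottomrule
\end{tabular}
\end{table}

Our methods leave the following questions open.
\begin{enumerate}
\item Do the same thresholds hold for random roommates instances with an even number of agents? The tree recursion is unchanged, but our algorithm starts from a stable matching, which need not exist there.
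\item What is the distribution of $\OPT$ when $d=(\mu_k+o(1))\ln n$?
\item How does the trade-off change in unbalanced markets, or under correlated preferences?
\end{enumerate}

\end{document}
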